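# When Does Projected Gradient Descent Compute the Generalized Lasso? A Quadratic Sample Threshold for Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether projected gradient descent (PGD) with a generative prior finds the least-squares estimator it is designed to compute, or only another point of similar statistical accuracy. We consider $n$ Gaussian single index measurements and an $L$-Lipschitz generative model with $k$-dimensional inputs, whose complexity $h$ is roughly $k\log L$. While order $h$ samples suffice to estimate the signal, we show that the threshold for computing the estimator is $n\asymp h^2$. Above it, PGD converges linearly from every initial vector to the exact global minimizer, with no curvature assumption on the range of the model. Below it, there are models for which every algorithm needs $\exp(\Omega(h^2/n))$ projections to come closer to the minimizer than a constant fraction of the statistical error. In this regime PGD attains an optimality gap of order $(h/n)^2$, which cannot be improved with fewer projections than this. The lower bound holds for every sub-Gaussian link other than a noiseless linear one. The upper bounds need a regularity condition that holds under additive noise with a density.

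## I. Introduction

Many nonlinear inverse problems are described by the single index model (SIM)
$$y_i=f_i(a_i^Tx^*),\qquad i=1,\dots,n,\tag{1}$$
in which $x^*\in\mathbb R^p$ is a unit vector, the $a_i^T$ are the rows of a sensing matrix $A$, and the $f_i$ are independent copies of an unknown, possibly random, link $f$. For Gaussian $A$, a multiple of $x^*$ lying in a structured set $\mathcal K$ can be estimated by the generalized Lasso [3], [4]:
$$\hat x\in\arg\min_{x\in\mathcal K}\mathcal L(x),\qquad \mathcal L(x):=\frac1{2n}\|y-Ax\|^2.\tag{2}$$

When $\mathcal K$ is the range of a generative model [2], this problem is non-convex. Liu and Han [1] approach it by PGD,
$$x^{(t+1)}=\mathcal P_{\mathcal K}\big(x^{(t)}-\nu\nabla\mathcal L(x^{(t)})\big),\tag{3}$$
and show that for step sizes $\nu\in(0.5,1.5)$ the iterates estimate the signal at the same rate as $\hat x$. They suggest that projection-based methods can approximate global optima, and they describe their algorithm for known links as converging linearly to the estimator. For the identity link, that algorithm and estimator are (3) and (2).

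Their theorems, however, bound the distance to the *signal*. They leave open whether PGD stops as far from $\hat x$ as $\hat x$ is from the truth. In this paper, we determine how many samples are needed for (3) to solve (2).

### A. Related Work

We group earlier work by whether it measures the distance to the signal or to the estimator.

**Convergence to the signal:** Linear convergence of PGD up to the statistical error is known for descent cones [6], [7] and generative priors [5], [1]. Guarantees that are uniform over signals were recently obtained in [8]. For the distance to $\hat x$, such results give only a bound of the order of the statistical error, through the triangle inequality.

**Convergence to the estimator:** For convex norm constraints, Agarwal *et al.* [9] obtain an optimization error of lower order than the statistical error, at essentially the sample size needed for estimation. Barber and Ha [10] treat non-convex sets, assuming bounded local concavity and an initial vector near $\hat x$. Lipschitz continuity of a generative model provides no such curvature bound. Hegde [11] allows generative priors, but the final accuracy is limited by the size of the gradient at the minimizer. For sparse vectors, [12], [13] compete with the optimum at a smaller sparsity level. We know of no earlier result giving exact convergence to the noisy estimator over a general non-convex set, or identifying the sample size this requires.

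### B. Contributions

Let $h$ be the complexity defined in (4) below.

- If $n\gtrsim h^2$, then for every Lipschitz generative model, (2) has a unique solution with high probability. PGD with $\nu=1$ converges to it from every initial vector, with contraction factor $O(h/\sqrt n)$ and no error floor (Theorem 1).
- If $h\lesssim n\ll h^2$, there are models for which no algorithm using $\exp(ch^2/n)$ projections and evaluations gets near $\hat x$ (Theorem 2). The order $h^2$ in Theorem 1 is optimal (Corollary 1).
- In the same regime, PGD attains the optimality gap of Theorem 2 up to a constant. Moreover, one of $\exp(O(h^2/n))$ randomly perturbed steps lands near $\hat x$ (Theorem 3).

**Remark 1.** Our main tool, Lemma 5, is a dimension-free relative of the isolation lemma [14] and of winner-gap bounds in smoothed analysis [15]. Its proof uses the contact-set argument behind Jensen's lemma [16]. Near-maximizers of Gaussian fields were studied by resampling in [17], [18]. Conditioning at a fixed candidate, as we do in Lemma 6, is in the spirit of Kac–Rice computations and of the fixed-point analysis in [19]. Our hard instance is a version of the random energy model [20].

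### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B_2^k(r)$ for the closed ball of radius $r$ in $\mathbb R^k$. The map $\mathcal P_S$ returns any nearest point of $S$. For bounded $S\subset\mathbb R^p$ and $g\sim\mathcal N(0,I_p)$, let
$$\omega(S)=\mathbb E\sup_{s\in S}|\langle g,s\rangle|,\qquad \operatorname{rad}(S)=\sup_{s\in S}\|s\|.$$
Unsubscripted constants $c,C$ may change from line to line.

## II. Preliminaries

We use the setting of [1, Section III] without adversarial noise:

- The $a_i\sim\mathcal N(0,I_p)$ and the $f_i$ are mutually independent.
- For $g\sim\mathcal N(0,1)$, the variable $f(g)$ is sub-Gaussian. We set $\mu=\mathbb E[f(g)g]$ and $\sigma^2=\mathbb E(f(g)-\mu g)^2$, and assume $\sigma>0$.
- The model $G:B_2^k(r)\to\mathbb R^p$ is $L$-Lipschitz, and its range $\mathcal K$ contains $\mu x^*$.

Define
$$h:=k\log\Big(e+\frac{Lr}{\sigma}\sqrt{\frac nk}\Big),\qquad t_0:=\Big\lceil\frac{3h}k\Big\rceil.\tag{4}$$
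The statistical rate of (2) and (3) is $\sigma\sqrt{h/n}$.

**Definition 1.** The link $f$ is *regular* if some convolution power of the law of $(g^2,gf(g),f(g)^2)$ has a nonzero absolutely continuous part in $\mathbb R^3$.

If $(g,f(g))$ has a density, then so does the Gram matrix of two independent copies, and $f$ is regular. This covers any link followed by independent additive noise with a density, including $2x+0.5\cos x$ with Gaussian noise, which is used in the experiments of [1]. Purely binary observations are not regular.

We use two known results, along with textbook concentration inequalities [22]. The first follows from the matrix deviation inequality by polarization.

**Lemma 1** ([21]; [22, Section 9.1]). *If $N\in\mathbb R^{m\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and $S$ is bounded, then*
$$\mathbb E\sup_{s,s'\in S}\Big|\frac{\langle Ns,Ns'\rangle}m-\langle s,s'\rangle\Big|\le C\Big(\frac{\omega(S)\operatorname{rad}(S)}{\sqrt m}+\frac{\omega(S)^2}m\Big).$$

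**Lemma 2** (Prokhorov's theorem; see [23]). *Let $X_i$ be i.i.d. centered random vectors with all moments finite. If some convolution power of their law has a nonzero absolutely continuous part, then $n^{-1/2}\sum_{i\le n}X_i$ converges in total variation to a nondegenerate Gaussian.*

## III. PGD Above the Threshold

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $f$ be regular and $\alpha\in(0,1)$. There is a constant $C=C(f,\alpha)$ with the following property. Put*
$$\rho_\nu:=Ch\big(n^{-1/2}+|\nu-1|\big),$$
*and suppose that $n\ge4C^2h^2$. With probability at least $1-\alpha$, problem (2) has a unique solution $\hat x$, and for every $\nu$ with $\rho_\nu\le1/2$, every $x^{(0)}\in\mathbb R^p$ and every $t\ge t_0$,*
$$\mathcal L(x^{(t+1)})-\mathcal L(\hat x)\le\rho_\nu^2\big(\mathcal L(x^{(t)})-\mathcal L(\hat x)\big),\tag{5}$$
$$\|x^{(t)}-\hat x\|\le\sigma\rho_\nu^{\,t-t_0+1}.\tag{6}$$

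Nothing depends on $p$, and $\mathcal K$ may have cusps, self-intersections and folds at arbitrarily small scales. The proof shows that the noise itself isolates the minimizer at all scales simultaneously.

**Remark 2.** Apart from the value of $t_0$, the proof uses $G$ only through the width bound (9). It therefore applies to every closed set satisfying (9) with $h\ge1$, taking $t_0=1+\lceil\log_2(1+\|x^{(1)}-\mu x^*\|\sqrt n/\sigma)\rceil$. For $s$-sparse vectors one may take $h=s\log(ep/s)$. Thus iterative hard thresholding solves best subset selection exactly when $n\gtrsim s^2\log^2(ep/s)$, with no condition on the sizes of the nonzero coefficients.

## IV. PGD Below the Threshold

We now consider arbitrary, possibly randomized, algorithms in the following model:

- The algorithm knows $A$, $y$, $f$ and even $x^*$, and has unlimited computing power.
- It accesses $G$ only through adaptive queries. A query returns either a value of $G$ or an exact projection onto $\mathcal K$, with ties broken by a fixed rule.

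The next result does not require regularity. Its proof is in Appendix B.

**Theorem 2.** *There are $c,C>0$, depending only on $f$, such that the following holds whenever $Ck\le n\le k^2$ and $p\ge Cn$. There is a random generative model, independent of $(A,y)$, with $r=1$, $L=4\sigma\sqrt{k/n}$ and $\mu x^*\in\mathcal K$, so that $k\le h\le2k$. For every algorithm making at most $e^{ck^2/n}$ queries, with probability at least $1-Ce^{-ck^2/n}$ its output $\tilde x$ satisfies*
$$\|\tilde x-\hat x\|\ge c\sigma\sqrt{k/n}\quad\text{for every solution $\hat x$ of (2)},\tag{7}$$
*and, if $\tilde x\in\mathcal K$,*
$$\mathcal L(\tilde x)-\mathcal L(\hat x)\ge c\sigma^2k^2/n^2.\tag{8}$$

For example, at $n=k^{3/2}$ estimating the signal is easy, while locating the estimator takes $e^{\Omega(\sqrt k)}$ projections. This already happens for linear measurements with Gaussian noise. It does not conflict with the error bounds of [1], but it shows that they cannot be read as convergence to the estimator.

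The following upper bounds are proved in Appendix C.

**Theorem 3.** *Let $f$ be regular and $\alpha\in(0,1)$. There are $C,C'$, depending only on $f$ and $\alpha$, such that if $Ch\le n\le h^2$, the following holds with probability at least $1-\alpha$. For $\nu=1$, every $x^{(0)}$, every $t\ge t_0+\lceil\log h\rceil$ and every solution $\hat x$:*

*(a) $\mathcal L(x^{(t)})-\mathcal L(\hat x)\le C\sigma^2h^2/n^2$.*

*(b) Let $\epsilon\in(0,1)$ satisfy $\tau:=Ch/(\epsilon^2n)\le1/10$. With probability at least $\exp(-C'h^2/(\epsilon^4n))$ over an independent $g\sim\mathcal N(0,I_p)$, the point*
$$\mathcal P_{\mathcal K}\Big(x^{(t)}-(1-\tau)\nabla\mathcal L(x^{(t)})+\frac{\sigma\sqrt h}{n}\,g\Big)$$
*lies within $\epsilon\sigma\sqrt{h/n}$ of $\hat x$.*

Part (a) matches (8). Part (b) gives a list of $\exp(O(h^2/n))$ projections, one of which is near $\hat x$. The proof of Theorem 2 applies to every point returned by a query, so the exponent $h^2/n$ is optimal for producing such a list. We do not claim that the nearby point can be identified within the list.

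**Corollary 1.** *For regular $f$ there are $c,C>0$ such that, whenever $Ck\le n\le ck^2$ and $p\ge Cn$, some fixed model with $h\le2k$ has the following property. With probability at least $1/2$, inequality (5) with $\nu=1$ and $\rho_\nu$ replaced by $1/2$ fails for some $x^{(0)}$ and some $t\ge t_0$.*

## V. Conclusion

With a projection oracle, order $h$ samples suffice to estimate the signal, whereas computing the generalized Lasso becomes easy for all Lipschitz models only at order $h^2$. We have not settled exact convergence for purely binary observations, for non-Gaussian sensing vectors, or for the nonlinear least-squares loss of [1].

## Appendix A: Proof of Theorem 1 (PGD Above the Threshold)

All three appendices use the rescaled variables
$$v=\frac{\sqrt n}{\sigma}(x-\mu x^*),\qquad \xi=\frac{y-\mu Ax^*}{\sigma},\qquad \Phi=\frac A{\sqrt n},\qquad E=\Phi^T\Phi-I.$$
The set $\mathcal K$ becomes a set $V\ni0$, the loss becomes
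$$\ell(v):=\tfrac12\|\xi-\Phi v\|^2=n\mathcal L(x)/\sigma^2,$$
and (3) becomes $v^+=\mathcal P_V(v-\nu\nabla\ell(v))$.

Let $[v]=\max\{\|v\|,\sqrt h\}$ and $U=\{v/[v]:v\in V\}$. The map $v\mapsto v/[v]$ is $h^{-1/2}$-Lipschitz and $h\ge k$. Hence $U$, which lies in the unit ball and contains $0$, has $\delta$-covering number at most $(1+2Lr\sqrt{n/k}/(\sigma\delta))^k$. Dudley's inequality gives
$$\omega(U)\le C\sqrt h.\tag{9}$$

### A. Auxiliary Results for Theorem 1

By the *Gaussian model* we mean the case in which $\xi\sim\mathcal N(0,I_n)$ is independent of $A$.

**Lemma 3.** *For regular $f$ and $\alpha>0$ there are $\alpha'>0$ and $n_0$, depending only on $f$ and $\alpha$, with the following property. For $n\ge n_0$, any event determined by the Gram matrix of the columns of $[A,\xi]$ that has probability at most $\alpha'$ in the Gaussian model has probability at most $\alpha$ under (1).*

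*Proof.* Choose coordinates with $x^*=e_1$, and write $A=[g,A']$. In both models, $A'$ is independent of $(g,\xi)$ and invariant under orthogonal maps of $\mathbb R^n$. So the conditional probability of the event given $(g,\xi)$ is the same function $\varphi(Q_n)\in[0,1]$ in both models, where
$$Q_n=n^{-1/2}\sum_i(g_i^2-1,\ g_i\xi_i,\ \xi_i^2-1).$$
The summands are centered, and under (1) they are invertible affine images of $(g_i^2,g_iy_i,y_i^2)$. By Lemma 2, in each model $Q_n$ converges in total variation to a nondegenerate Gaussian.

Take a ball carrying mass $1-\alpha/2$ of the limit under (1). On it, the ratio of the two limiting densities is bounded by some $C(f,\alpha)$. Thus, uniformly in $\varphi$,
$$\mathbb E_f\,\varphi(Q_n)\le\alpha/2+C(f,\alpha)\,\mathbb E_{\rm Gauss}\,\varphi(Q_n)+o(1).\qquad\blacksquare$$

The events in Theorems 1 and 3 depend only on this Gram matrix. In Appendices A and C we therefore work in the Gaussian model, and it suffices to bound failure probabilities by absolute multiples of $\alpha$. In these two appendices, $\lesssim$ and $C$ involve constants depending only on $\alpha$.

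The next lemma is the usual statistical analysis of PGD, as in [6], [1].

**Lemma 4.** *There is $C_*=C_*(\alpha)\ge1$ such that, if $n/h$ is large enough, then with probability at least $1-2\alpha$,*
$$|\langle v,Ev'\rangle|\le\tfrac1{10}[v][v'],\qquad|\langle\Phi^T\xi,v\rangle|\le C_*\sqrt h\,[v]\qquad(v,v'\in V).\tag{10}$$
*Put $R=6C_*\sqrt h$ and $W=V\cap B_2^p(R)$. Under (10), all minimizers of $\ell$ on $V$ lie in $W$. If also $|\nu-1|\le1/100$, then PGD maps $W$ into $W$, and $v^{(t)}\in W$ for $t\ge t_0$.*

*Proof.* Given $\xi$, we have $\Phi^T\xi\sim\mathcal N(0,\|\xi\|^2I/n)$. So (10) follows from (9), Lemma 1 and Markov's inequality.

If a minimizer has $\|\hat v\|\ge\sqrt h$, then $\ell(\hat v)\le\ell(0)$ gives $0.45\|\hat v\|\le C_*\sqrt h$. For $v\in V$, comparing $v^+$ with $0$ gives
$$\|v^+\|^2\le2\langle(1-\nu)v-\nu Ev+\nu\Phi^T\xi,\ v^+\rangle.$$
If $\|v^+\|\ge\sqrt h$, this implies $\|v^+\|\le[v]/4+R/2$. In all cases $\|v^+\|\le\max\{\|v\|/2,R\}$. The last claim follows from $\|v^{(1)}\|\le2Lr\sqrt n/\sigma$ and (4). $\blacksquare$

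Let $S\subset\mathbb R^p$ be nonempty and compact. Almost every $z$ has a unique nearest point $v\in S$. For such $z$, define
$$\Gamma_z(v')=\tfrac12\|z-v'\|^2-\tfrac12\|z-v\|^2,\qquad T_z=\{0\}\cup\Big\{\frac{v'-v}{\sqrt{\Gamma_z(v')}}:v'\in S\setminus\{v\}\Big\}.$$

**Lemma 5 (Isolation).** *Let $z\sim\mathcal N(0,I_p)$ and $\Lambda>0$. With probability at least $1-64\,\omega(S)/\Lambda$, both $\omega(T_z)$ and $\operatorname{rad}(T_z)$ are at most $\sqrt\Lambda$.*

*Proof.* Put $b=\Lambda/16$. Let $g$ be an independent copy of $z$, and set $z_\theta=z\cos\theta+g\sin\theta$ and $g_\theta=z_{\theta+\pi/2}$. Define
$$\phi_v(\theta)=\langle z_\theta,v\rangle-\tfrac12\|v\|^2,\qquad\phi=\max_{v\in S}\phi_v,\qquad\beta=\sup_{v\in S,\ \theta}|\langle z_\theta,v\rangle|.$$
The maximum is attained at the nearest points to $z_\theta$. We have $|\phi_v'|,|\phi_v''|\le\beta$, so $\phi(\theta)+\beta\theta^2/2$ is convex. Also $\mathbb E\beta\le2\omega(S)$.

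Suppose $\beta<b$. Let $\Theta$ be the set of points that maximize
$$\theta\mapsto\phi(\theta)-\tfrac12(b-\beta)(\theta-c)^2$$
over $\mathbb R$ for some $c\in\mathbb R$. This set is closed and $2\pi$-periodic. At $\theta\in\Theta$, the function $\phi$ is touched from above by a parabola and from below by some $\phi_v$. It is therefore differentiable there, and
$$c=c(\theta)=\theta-\frac{\phi'(\theta)}{b-\beta}.$$
Take $\theta_1<\theta_2$ in $\Theta$. Adding their two optimality inequalities gives $c(\theta_1)\le c(\theta_2)$, and convexity gives $\phi'(\theta_2)-\phi'(\theta_1)\ge-\beta(\theta_2-\theta_1)$. Hence
$$0\le c(\theta_2)-c(\theta_1)\le\frac b{b-\beta}(\theta_2-\theta_1).$$
The map $c:\Theta\to\mathbb R$ is onto and commutes with translation by $2\pi$. It follows that $\Theta$ occupies at least a fraction $1-\beta/b$ of each period.

Let $\theta\in\Theta$, let $v$ be nearest to $z_\theta$, and let $v'\in S$. For every $s\in\mathbb R$,
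$$\phi_{v'}(\theta)+s\langle g_\theta,v'\rangle-\tfrac\beta2s^2\le\phi(\theta+s)\le\phi_v(\theta)+s\langle g_\theta,v\rangle+\tfrac{b-\beta}2s^2.$$
Optimizing over $s$ gives $\langle g_\theta,v'-v\rangle^2\le2b(\phi_v(\theta)-\phi_{v'}(\theta))$. Each pair $(z_\theta,g_\theta)$ has the law of $(z,g)$, so averaging over $\theta$ yields
$$\mathbb P\Big(\sup_{\zeta\in T_z}|\langle g,\zeta\rangle|>\sqrt{2b}\Big)\le\mathbb E\min\{1,\beta/b\}\le\frac{2\omega(S)}b.$$

Outside a set of $z$ of probability $4\omega(S)/b$, the supremum thus has a conditional median at most $\sqrt{2b}$. Applying this to a single $\zeta$ gives $\operatorname{rad}(T_z)\le1.5\sqrt{2b}$. By the Gaussian Poincaré inequality, the mean exceeds the median by at most $\operatorname{rad}(T_z)$. Hence $\omega(T_z)\le2.5\sqrt{2b}\le\sqrt\Lambda$. $\blacksquare$

From now on let $\Lambda=R^2+64\,\omega(W)/\alpha$. Since $\omega(W)\le R\,\omega(U)$, we have $\Lambda\lesssim h$. For compact $S\subseteq W$, call $z$ *good for $S$* if it has a unique nearest point in $S$, the conclusion of Lemma 5 holds, and $\sup_{v\in W}|\langle z,v\rangle|\le\Lambda$. A standard Gaussian vector is good with probability at least $1-2\alpha$.

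Lemma 1 cannot be applied directly to the near-minimizers of $\ell$, because they depend on $A$. The next lemma overcomes this dependence.

**Lemma 6.** *If $n/h^2$ is large enough, then with probability at least $1-5\alpha$ there is $v\in W$ such that $\Delta(d):=\ell(v+d)-\ell(v)$ satisfies*
$$\|d\|^2\le2\Lambda\,\Delta(d),\qquad\langle d,Ed'\rangle^2\le C\,\frac{h^2}n\,\Delta(d)\Delta(d')\qquad(d,d'\in W-v).\tag{11}$$

*Proof.* First replace $W$ by a finite subset $S$. For $v\in S$, let $\mathcal E_v$ be the event that (11) holds on $S-v$. These events are disjoint, since $\mathcal E_v$ makes $v$ the unique minimizer on $S$. Let $Z_v$ be the set of $z$ that are good for $S$ and have nearest point $v$, and let $\gamma$ be standard Gaussian measure. We will show that
$$\mathbb P(\mathcal E_v)\ge(1-\alpha)^3\gamma(Z_v).\tag{12}$$
Summing over $v$ then gives probability at least $(1-\alpha)^3(1-2\alpha)\ge1-5\alpha$.

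*Step 1: conditioning on the residual.* Fix $v$, and put
$$\xi_v=\xi-\Phi v,\qquad s^2=1+\frac{\|v\|^2}n,\qquad\lambda=\frac{\|\xi_v\|}{\sqrt n},\qquad w=\frac{A^T\xi_v}{\|\xi_v\|},\qquad\Sigma=I-\frac{vv^T}{ns^2}.$$
The entries of $\xi_v$ are i.i.d. $\mathcal N(0,s^2)$. Given $\xi_v$, the $a_i$ are independent Gaussians with means $-(\xi_v)_iv/(s^2\sqrt n)$ and covariance $\Sigma$. Split the columns of $A$ into components parallel and orthogonal to $\xi_v$. Given $\xi_v$, this yields
$$z:=v+w\sim\mathcal N(av,\Sigma),\qquad A^TA=ww^T+\Sigma^{1/2}N^TN\Sigma^{1/2},\tag{13}$$
where $a=1-\lambda/s^2$, and $N$ is an $(n-1)\times p$ standard Gaussian matrix independent of $(\xi_v,w)$.

*Step 2: the probability of $Z_v$.* Since $\|v\|^2\lesssim h\le\sqrt n$, with probability at least $1-\alpha$ we have $|\lambda-1|+|a|\lesssim n^{-1/2}$. Condition on such a $\xi_v$. As $\Sigma^{-1}=I+vv^T/n$ and $\det\Sigma=s^{-2}$, the log-density of $\mathcal N(av,\Sigma)$ relative to $\gamma$ is
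$$\log s+a\langle z,v\rangle-\frac{a^2\|v\|^2}2-\frac{\langle z-av,v\rangle^2}{2n}.$$
On $Z_v$ this is at least $-C(h/\sqrt n+h^2/n)\ge-\alpha$. So $z\in Z_v$ with conditional probability at least $(1-\alpha)\gamma(Z_v)$.

*Step 3: the matrix $E$ on $T_z$.* Condition also on $z\in Z_v$. The set $T_z$ is now fixed, and $N$ is still standard Gaussian. By (13),
$$E=\frac{ww^T}n+\Big(\frac{n-1}n\Sigma-I\Big)+\Sigma^{1/2}\,\frac{N^TN-(n-1)I}n\,\Sigma^{1/2}.$$
We bound the three bilinear forms on $T_z\times T_z$.

- For $d\in S-v$, put $\Gamma=\Gamma_z(v+d)=\frac12\|d\|^2-\langle w,d\rangle$. Since $\|d\|^2\le\Lambda\Gamma$, we have $|\langle w,d\rangle|\le(1+\Lambda/2)\Gamma$. Also $|\langle w,d\rangle|=|\langle z-v,d\rangle|\le4\Lambda$. Multiplying these gives $\langle w,\zeta\rangle^2\lesssim h^2$ for $\zeta\in T_z$. So the first form is $\lesssim h^2/n$.
- The second matrix has norm at most $(1+R^2)/n$, so its form is $\lesssim h^2/n$.
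- Since $\Sigma\preceq I$, the set $\Sigma^{1/2}T_z$ has width and radius at most $\sqrt\Lambda$. By Lemma 1, the third form is $\lesssim h/\sqrt n$ with probability at least $1-\alpha$.

On this event,
$$\sup_{\zeta,\zeta'\in T_z}|\langle\zeta,E\zeta'\rangle|\lesssim h/\sqrt n.\tag{14}$$
Because $\nabla\ell(v)=-\lambda w$, we have
$$\Delta(d)=\lambda\Gamma+\tfrac12(1-\lambda)\|d\|^2+\tfrac12\langle d,Ed\rangle\ge(1-Ch/\sqrt n)\Gamma\ge\Gamma/2.$$
Together with $\|d\|^2\le\Lambda\Gamma$ and (14), this gives $\mathcal E_v$ and proves (12).

*Step 4: passage to $W$.* Take increasing finite sets $S_m$ whose union is dense in $W$. The constants above do not depend on $m$. By the reverse Fatou lemma, with probability at least $1-5\alpha$ there are infinitely many $m$ for which (11) holds on $S_m$ at some $v_m$. Pass to a subsequence with $v_m\to v\in W$. By continuity, (11) holds at $v$ whenever $v+d,v+d'\in\bigcup_mS_m$, and hence on all of $W$. $\blacksquare$

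### B. Proof of Theorem 1

Work on the events of Lemmas 4 and 6. The point given by Lemma 6 is the unique minimizer $\hat v$ on $W$, and hence on $V$. Put $F=(\nu^{-1}-1)I-E$. If the constant in $\rho_\nu$ is large enough, then $\rho_\nu\le1/2$ forces $|\nu-1|\le1/100$, and (11) gives
$$|\langle Fd,d'\rangle|\le\tfrac12\rho_\nu\sqrt{\Delta(d)\Delta(d')}\qquad(d,d'\in W-\hat v).$$

For $t\ge t_0$, both $d=v^{(t)}-\hat v$ and $d^+=v^{(t+1)}-\hat v$ belong to $W-\hat v$. The point being projected is $\hat v+\nu(Fd-\nabla\ell(\hat v))$. Comparing its projection with $\hat v$ gives
$$\|d^+\|^2\le2\nu\langle Fd-\nabla\ell(\hat v),d^+\rangle,$$
which rearranges to
$$\Delta(d^+)+\tfrac12\langle Fd^+,d^+\rangle\le\langle Fd,d^+\rangle.$$
Therefore $\frac12\Delta(d^+)\le\frac12\rho_\nu\sqrt{\Delta(d)\Delta(d^+)}$, which is (5).

By (10), $\Delta\lesssim h$ on $W-\hat v$. Combining this with (5) and (11) gives $\|v^{(t)}-\hat v\|\lesssim h\rho_\nu^{t-t_0}$. Multiplying by $\sigma/\sqrt n$ proves (6). $\blacksquare$

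## Appendix B: Proof of Theorem 2 (Lower Bound for Projection Algorithms)

Set
$$b=c_0\sqrt k,\qquad\tau=c_1k/n,\qquad m=n\tau^2=c_1^2k^2/n.$$
We choose the small absolute constant $c_0$ first, then $c_1$, and then the large constant in the theorem. We may assume that $m$ exceeds any given absolute constant, since otherwise the claim is vacuous. We also have $m\le k/4$ and $\tau\le1/20$.

Let $u_1,\dots,u_{2^k}$ be independent with the uniform law $\pi$ on the unit sphere of $\mathbb R^p$. A volume argument gives points $s_1,\dots,s_{2^k}\in B_2^k(1)$ at mutual distances at least $1/2$. Define
$$G(s)=\mu x^*+\frac{\sigma b}{\sqrt n}\sum_j\big(1-4\|s-s_j\|\big)_+u_j.$$
At most one summand is nonzero at any point, so $G$ is $4\sigma\sqrt{k/n}$-Lipschitz. Its rescaled range is the union of segments $V=\bigcup_j[0,bu_j]$.

### A. Auxiliary Results for Theorem 2

Put $\lambda=\|\xi\|/\sqrt n$. By standard concentration, with probability at least $1-Ce^{-cm}$,
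$$\lambda\in[1/2,2],\qquad\|AA^T-pI\|\le C\sqrt{np},\qquad\big|\|A\|_F^2-np\big|\le\tau np/100.$$
Condition on such $(A,\xi)$ for the rest of this appendix. Define
$$\bar\xi=\xi/\|\xi\|,\qquad w=A^T\bar\xi,\qquad\bar w=w/\|w\|,\qquad M=(I-\bar\xi\bar\xi^T)\Phi.$$
We have $\|M\|_F^2=(\|A\|_F^2-\|w\|^2)/n$ and $\sqrt n\,Mw=(I-\bar\xi\bar\xi^T)(AA^T-pI)\bar\xi$. Consequently,
$$\tfrac p2\le\|w\|^2\le2p,\qquad\|M\|^2\le\tfrac{2p}n,\qquad\big|\|M\|_F^2-p\big|\le\tfrac{\tau p}{50},\qquad\|M\bar w\|\le C_2,\tag{15}$$
with $C_2$ absolute. Moreover,
$$Y(v):=\ell(0)-\ell(v)=\chi(\langle w,v\rangle)-\tfrac12\|Mv\|^2,\qquad\chi(x):=\lambda x-\frac{x^2}{2n}.$$

Call a unit vector $u$ *short* if $\|Mu\|^2\le1-\tau$, and let $\mathcal S$ be the set of short vectors. We show that the optimal direction is short, whereas queries rarely reveal a short direction.

**Lemma 7.** *With probability at least $1-2e^{-m}$, every maximizer of $Y$ on $V$ has norm at least $b/16$, and $Y\le\max_VY-b^2\tau/2$ both at $0$ and on every segment whose direction is not short.*

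*Proof.* *Step 1: the top correlations.* Let $\bar F(t)=\pi\{u:\langle\bar w,u\rangle>t\}$, and define $t^*$ by $2^k\bar F(t^*)=e^{-m}$. The standard cap estimates are $\bar F(t)\le e^{-pt^2/2}$ for $t\ge0$, and $\bar F(t)\ge ce^{-Cpt^2}$ for $0\le t\le1/4$. They give
$$c_2\sqrt{k/p}\le t^*\le\sqrt{2k/p}$$
for an absolute $c_2$. Take $c_0=c_2/8$. Then $X:=\|w\|t^*$ lies in $[4b,2\sqrt k]$. With probability at least $1-e^{-m}$,
$$\langle w,u_j\rangle\le X\quad\text{for all }j.\tag{16}$$

Let $t_*=t^*-b\tau/(2\|w\|)$, so that $t_*\ge t^*/2$. The density of $\langle\bar w,u\rangle$ is proportional to $(1-t^2)^{(p-3)/2}$, whose logarithmic derivative is at most $-(p-3)t$ for $t\ge0$. Hence, for an absolute $c_3>0$,
$$\bar F(t_*)\ge\bar F(t^*)\,e^{(p-3)t_*(t^*-t_*)}\ge\bar F(t^*)\,e^{c_3m/c_1}.\tag{17}$$

*Step 2: one of these directions is very short.* Condition on $\langle\bar w,u\rangle=t\in[t_*,t^*]$. Write $u=t\bar w+\sqrt{1-t^2}\,g/\|g\|$, with $g$ standard Gaussian in $\bar w^\perp$. By (15) and $p\ge Cn$, we have $t^2\|M\bar w\|^2\le\tau$. Using the symmetry $g\mapsto-g$ for the cross term,
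$$\mathbb P\big(\|Mu\|^2\le1-4\tau\mid t\big)\ge\tfrac12\mathbb P(\mathcal A),\qquad\mathcal A:=\{\|Mg\|^2\le(1-5\tau)\|g\|^2\}.$$

The vector $Mg$ depends only on the component of $g$ in some $n$-dimensional subspace. Let $\mathbb P'$ reduce the variance on that subspace to $1-10\tau$. Then $\mathrm{KL}(\mathbb P'\|\mathbb P)\le50m$. Under $\mathbb P'$:

- $\|Mg\|^2$ has mean at most $(1-9\tau)p$ and variance at most $5p^2/n$.
- $\|g\|^2$ has mean at least $(1-\tau)p$ and variance at most $2p$.

Chebyshev's inequality with deviations $\tau p$ gives $\mathbb P'(\mathcal A)\ge1-7/m\ge1/2$. The entropy inequality
$$\mathbb P'(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$$
then gives $\mathbb P(\mathcal A)\ge\frac14e^{-100m}$.

By (17), the expected number of $j$ satisfying
$$X-b\tau/2\le\langle w,u_j\rangle\le X,\qquad\|Mu_j\|^2\le1-4\tau\tag{18}$$
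is at least $\frac18e^{-101m}(e^{c_3m/c_1}-1)$. This exceeds $m$ when $c_1$ is small enough. By independence, such a $j$ exists with probability at least $1-e^{-m}$.

*Step 3: comparing values.* Assume that (16) holds and that some $j$ satisfies (18). Since $bX\le n/4$, the function $\chi$ is increasing up to $bX$, and $\chi'\in[1/4,2]$ on $[0,bX]$. If $u_i$ is not short and $\theta\in[0,1]$, then
$$Y(\theta bu_i)\le\chi(\theta bX)-\tfrac12\theta^2b^2(1-\tau)\le\chi(bX)-\tfrac12b^2(1-\tau)=:Y_0.$$
The second inequality holds because $X\ge4b$ makes the middle expression nondecreasing in $\theta$. On the other hand, (18) gives
$$Y(bu_j)\ge\chi(bX)-b^2\tau-\tfrac12b^2(1-4\tau)=Y_0+b^2\tau/2.$$
Finally, $Y_0\ge bX/8>0=Y(0)$, while $Y(v)\le2X\|v\|$ on $V$. So every maximizer has norm at least $b/16$. $\blacksquare$

**Lemma 8.** *Every spherical cap $\mathcal C$, including the whole sphere, satisfies*
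$$\pi(\mathcal C\cap\mathcal S)\le Ce^{-cm}\pi(\mathcal C)+2e^{-2k}.$$

*Proof.* Let $a$ be the unit axis of $\mathcal C$, and put $t=\langle a,u\rangle$. The event $t^2>\tau/4$ has probability at most $2e^{-p\tau/8}\le2e^{-2k}$. For all other $t$, (15) gives
$$\mathbb E\big[\|Mu\|^2\mid t\big]\ge(1-t^2)\frac{\|M\|_F^2-\|M\|^2}{p-1}\ge1-\frac\tau2.$$
Given $t$, the variable $\|Mu\|$ is a $\sqrt{2p/n}$-Lipschitz function of a uniform unit vector in $a^\perp$. For $u$ to be short, this variable must fall at least $\tau/4$ below its root mean square. By concentration on the sphere, that has conditional probability at most $Ce^{-cn\tau^2}$. Membership in $\mathcal C$ depends only on $t$, so integrating proves the claim. $\blacksquare$

### B. Proof of Theorem 2

Fix the algorithm's internal randomness, and give it two stronger oracles:

- An *index query* $j$ reveals $u_j$.
- A *direction query* $a\ne0$ reveals the smallest $j$ maximizing $\langle a,u_j\rangle$, together with $u_j$.

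The first simulates an evaluation of $G$. The second simulates a projection, because all segments have the same length. Treat the rescaled output $\tilde v$, if nonzero, as one more direction query, and let $Q$ bound the total number of queries.

For each $j$, consider the run in which direction queries are answered using only the $u_i$ with $i\ne j$. If this run makes the index query $j$, stop it and let $\mathcal C_j$ be the whole sphere. Otherwise, let $\mathcal C_j$ be the union, over its direction queries $a$, of the caps
$$\Big\{u:\langle a,u\rangle>\max_{i\ne j}\langle a,u_i\rangle\Big\}.$$
The set $\mathcal C_j$ is independent of $u_j$. The modified run agrees with the true run until $u_j$ is first revealed. Hence, almost surely, $u_j$ is revealed if and only if $u_j\in\mathcal C_j$.

At most $Q$ directions are revealed, so $\sum_j\mathbb E\pi(\mathcal C_j)\le Q$. Each $\mathcal C_j$ is a union of at most $Q$ caps, so Lemma 8 gives
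$$\mathbb P(\text{a short direction is revealed})\le\sum_j\mathbb E\pi(\mathcal C_j\cap\mathcal S)\le CQ^2e^{-cm}+2Q\,2^ke^{-2k}.$$
This is at most $Ce^{-c'm}$ when $Q\le1+e^{c'm}$ and $c'$ is small enough.

Also, with probability at least $1-4^ke^{-p/8}$, the $u_j$ are at mutual distances at least $1$. Suppose that this holds, that the conclusion of Lemma 7 holds, and that no short direction is revealed.

Every minimizer $\hat v$ then has a short direction $u_j$ and norm at least $b/16$. If $\|\tilde v-\hat v\|<b/100$, then $\tilde v/\|\tilde v\|$ is within $0.32$ of $u_j$, and the last query reveals $u_j$. This contradiction proves (7).

If $\tilde v\in V$, then either $\tilde v=0$, or the last query reveals its direction, which is therefore not short. Lemma 7 gives $\ell(\tilde v)-\ell(\hat v)\ge b^2\tau/2$, which rescales to (8). $\blacksquare$

## Appendix C: Proof of Theorem 3 (PGD Below the Threshold)

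We return to the Gaussian model and the notation of Appendix A, and put $\kappa=h^2/n\ge1$. Taking $v=0$ in (13), the vector $z=A^T\xi/\|\xi\|$ is standard Gaussian, and
$$\Phi^T\xi=\lambda z,\qquad A^TA=zz^T+N^TN.$$
Let $v_0$ be the nearest point to $z$ in $W$, and write $\Gamma=\Gamma_z$ for $S=W$.

### A. Auxiliary Results for Theorem 3

**Lemma 9.** *With probability at least $1-4\alpha$, the vector $z$ is good for $W$, and for all $v,v'\in W$,*
$$|(\lambda-1)\langle z,v\rangle|\le C\kappa,\qquad|\langle v,Ev'\rangle|\le\tfrac1{20}\big(\Gamma(v)+\Gamma(v')\big)+C\kappa.\tag{19}$$

*Proof.* With probability at least $1-3\alpha$, $z$ is good and $|\lambda-1|\lesssim n^{-1/2}$. The first bound follows because $h/\sqrt n\le\kappa$.

Condition on $(z,\lambda)$. For $j\ge0$, let $S_j=\{v\in W:\Gamma(v)\le4^j\kappa\}$. Then
$$\omega(S_j)\le R+2^j\sqrt{\kappa\Lambda}\lesssim2^j\sqrt{\kappa h},\qquad\omega(S_j)\le\omega(W)\lesssim h.$$
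Apply Lemma 1 to $N$, and note that $zz^T/n$ contributes at most $\Lambda^2/n\lesssim\kappa$. This gives
$$\mathbb E\sup_{v,v'\in S_j}|\langle v,Ev'\rangle|\lesssim\kappa+2^j\sqrt{\kappa h}\,\big(\sqrt{h/n}+h/n\big)\lesssim2^j\kappa.$$
By Markov's inequality and a union bound, with probability at least $1-\alpha$ the supremum is, for every $j$, at most
$$C2^{3j/2}\kappa\le4^j\kappa/80+C'\kappa.$$
Given $v,v'$, use the least $j$ for which both lie in $S_j$. It satisfies $4^j\kappa\le\kappa+4\max\{\Gamma(v),\Gamma(v')\}$, which proves (19). $\blacksquare$

### B. Proof of Theorem 3

Work on the events of Lemmas 4 and 9. For $v\in W$,
$$\ell(v)-\ell(v_0)=\Gamma(v)+(1-\lambda)\langle z,v-v_0\rangle+\tfrac12\langle v,Ev\rangle-\tfrac12\langle v_0,Ev_0\rangle.$$
By (19), every minimizer $\hat v$ and every $v\in W$ satisfy
$$\Gamma(\hat v)\lesssim\kappa,\qquad\ell(v)-\ell(\hat v)\le2\Gamma(v)+C\kappa.\tag{20}$$

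*Part (a).* Write $v-\nabla\ell(v)=z+e_v$, where $e_v=(\lambda-1)z-Ev$. For $v\in W$, comparing $v^+\in W$ with $v_0$ gives $\Gamma(v^+)\le\langle e_v,v^+-v_0\rangle$. By (19),
$$\Gamma(v^+)\le\Gamma(v)/9+C\kappa.\tag{21}$$
Since $\Gamma\lesssim h$ on $W$, we have $\Gamma(v^{(t)})\lesssim\kappa$ for $t\ge t_0+\lceil\log h\rceil$. Now (20) proves (a).

*Part (b).* Let $v=v^{(t)}$, $s=\sqrt{h/n}$ and $g'=g-\tau(\hat v-v)/s$. The rescaled point being projected is
$$q=(1-\tau)(z+e_v)+\tau\hat v+sg'.$$
Consider the symmetric set
$$D=\Big\{g':\ \sup_{\zeta\in T_z}|\langle g',\zeta\rangle|\le4\sqrt\Lambda,\quad\sup_{u\in U}|\langle g',u\rangle|\le4\omega(U)\Big\}.$$
Markov's inequality gives $\gamma(D)\ge1/2$. Symmetry gives $\gamma(D+a)\ge e^{-\|a\|^2/2}\gamma(D)$ for every vector $a$. Since $\|\hat v-v\|\le2R$,
$$\mathbb P_g(g'\in D)\ge\tfrac12e^{-2\tau^2R^2/s^2}\ge\tfrac12e^{-Cn\tau^2}.\tag{22}$$

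Suppose $g'\in D$, and let $\tilde v=\mathcal P_V(q)$. If $\|\tilde v\|\ge\sqrt h$, then $\|\tilde v\|^2\le2\langle q,\tilde v\rangle$ and (10) give
$$\|\tilde v\|\le2C_*\sqrt h+R/5+2\tau R+8s\,\omega(U)\le R,$$
because $\tau\le1/10$ and $n/h$ is large. Thus $\tilde v\in W$ in all cases.

Comparing $\tilde v$ with $\hat v$ gives
$$(1-\tau)\Gamma(\tilde v)+\frac\tau2\|\tilde v-\hat v\|^2\le\Gamma(\hat v)+|\langle e_v,\tilde v-\hat v\rangle|+4s\sqrt\Lambda\Big(\sqrt{\Gamma(\tilde v)}+\sqrt{\Gamma(\hat v)}\Big).$$
By (19), (20), $\Gamma(v)\lesssim\kappa$ and $s^2\Lambda\lesssim\kappa$, the right side is at most $\Gamma(\tilde v)/2+C_3\kappa$, where $C_3$ depends only on $\alpha$. Hence $\|\tilde v-\hat v\|^2\le2C_3\kappa/\tau$. This is at most $\epsilon^2h$ once the constant in $\tau$ is at least $2C_3$. Substituting $\tau$ into (22) completes the proof. $\blacksquare$

### C. Proof of Corollary 1

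Use the random model of Theorem 2, for which $t_0\le6$ and $V=W$. An algorithm that knows $f$ and $x^*$ obtains $v_0$ with one projection. Let it then run PGD from $v_0$ with $\nu=1$. By (20), (21) and Lemma 3, with probability at least $3/4$ the optimality gap at time $t_0$ is at most $C(f)\sigma^2k^2/n^2$.

If (5) held with factor $1/4$, a further number of steps depending only on $f$ would bring the gap below the bound in (8). When $k^2/n$ is large enough, Theorem 2 rules this out with probability at least $3/4$. So (5) fails with probability at least $1/2$. Averaging over the random model gives a fixed model with the same property. $\blacksquare$
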